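# Less Than One Bit per Slot: Correlated Tastes in Crowdsourced Content Curation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On a vote-based aggregator each visitor judges many articles, and a visitor who likes one article tends to like similar ones. The accident of who visits can therefore push the whole front page in one direction. We ask how large this effect can be in the front page model of Askalidis and Stoddard, with independently drawn users and an unlimited supply of independently drawn articles.

We find a universal ceiling. In the steady state, or at a geometrically distributed closing time, the complete list of visitors and their tastes carries less than one bit of information about the kind of article that wins a given slot. The corresponding χ² divergence is also less than one. This holds for all tastes, for any number of genres, and for every rule that evicts an article on the basis of its own votes.

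Under the difference rule, if votes are determined by the user and the genre, the χ² ceiling is approached whenever all approval rates decrease to one half and the genres remain distinguishable. In this limit, two slots hold the same one of $m$ equally successful genres with probability $2/m$. Thus two contested genres yield a page filled by one of them, while three do not. For two genres with fixed, imperfect vote correlation, we find the exact logarithmic rate of this takeover.

## 1. INTRODUCTION

Sites such as Reddit let their readers decide what later readers will see. Articles are sorted by their votes, nearly all attention goes to the first $k$, and an article that starts well tends to stay. Askalidis and Stoddard [1] gave an exact analysis of this design. An article that pleases a fraction $q$ of the users keeps its place forever with probability $(2-1/q)_+$. Reweighting the submissions by this factor gives the distribution of a front-page article.

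That analysis treats one user's votes on different articles as independent. The $k$ slots are then independent, so a large page looks like the predicted distribution. Real readers have tastes, however, and a run of cat lovers helps every cat picture on the page at once. Since early votes have permanent consequences, enlarging the page need not average this luck away. This raises a natural question: *how much of the front page is decided by who happened to show up?*

One might expect the answer to grow with the variety of content. Suppose that there are $m$ symmetric genres, liked independently, and that every user votes on every article. Barring ties, the top of the ranking then consists of the genre that collected the most votes. The visitors determine that genre, and so carry about $\log_2 m$ bits about it. We show that this cannot happen under the front page design.

**Our Contributions** We extend the model of [1] so that votes may depend on the user's taste in an arbitrary way. This leaves the distribution of each single slot unchanged. We measure the influence of the crowd by a χ² divergence between a slot's distribution given the visitors and its distribution on average, and we prove three results.

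1. *A universal bound* (Theorem 1). The divergence is always less than 1, so the visitors carry less than one bit about a slot. For the difference rule with pure tastes (votes determined by user and genre), and provided that every genre can win, it equals exactly $1-\kappa$. Here $\kappa$ is the proportion of one slot's vacancies that coincide with those of another slot.

2. *Contested content attains the bound* (Theorem 2). In that setting, the divergence tends to 1 as all approval rates tend to $1/2$, unless almost all genres receive identical votes in the limit. The value 1 does not depend on the number of genres, their submission rates or their correlations.

3. *The speed of a takeover* (Theorem 3). Take two genres with margins of order $\delta$ and a fixed vote correlation strictly between $-1$ and $1$. Two slots of the steady state differ with probability asymptotic to an explicit constant divided by $\log(1/\delta)$. For symmetric genres with uncorrelated votes, this is $\pi/(4\log(1/\delta))$.

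## 2. RELATED WORK

Two bodies of work are relevant. The first concerns rich-get-richer effects in rankings. Salganik, Dodds and Watts [10] showed experimentally that separate copies of a cultural market produce different winners. Burghardt et al. [3] study how early votes can lock an inferior answer in first place. Askalidis and Stoddard [1] supply our model and the single-slot distribution, and they propose the study of richer user preferences. We know of no earlier bound on how strongly shared voters can couple the slots of a page.

The second concerns diffusions on star graphs. A slot resembles a random walk on a star with one ray for each genre. Tsirelson [11] proved that Walsh's Brownian motion on three or more rays cannot live in a Brownian filtration; see also Barlow et al. [2]. When each ray is driven by its own independent noise, the solution is determined by the noise for two rays and not for three or more. This is due to Prokaj [9], Le Jan and Raimond [8], and Hajri and Raimond [7]. The threshold between two and three genres is the discrete counterpart of this phenomenon. The reflected walk in our appendix is modeled on the two-point motions of [7, 8].

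Hajri and Arnaudon [6] study two such solutions that are independent given the noise, using a martingale built from the distance between them. This is the closest relative of our identity that we know. They also state that, with three or more rays, the ray occupied at a fixed time is independent of the noise. The discrete model behaves differently, since by Theorem 2 the dependence does not vanish. We use none of these diffusion results, and we make no claim about convergence to a diffusion.

Our identity is exact in discrete time and allows drift, arbitrary correlations and infinitely many genres. Its inequality form needs no random walk at all. The proof orders pairs of times as in Kac's moment formula [5].

## 3. MODEL

The process runs as follows.

1. At time $0$, each of $k\ge2$ slots is vacant and receives a fresh article.
2. User $t=1,2,\dots$ votes on all $k$ articles.
3. The mechanism evicts some of them. Their slots are *vacant at time $t$* and are refilled at once with fresh articles.

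**The Articles** Each fresh article has a *type*, or genre, drawn independently from a distribution $f$. There may be finitely or infinitely many types. Types and user tastes take values in standard Borel spaces.

**User Voting** The users have independent, identically distributed tastes $\omega_1,\omega_2,\dots$. A user with taste $\omega$ upvotes an article of type $x$ with probability $p(x,\omega)$ and otherwise downvotes it. Given the tastes and types, all votes are independent. The *quality* of type $x$ is $q(x)=E\,p(x,\omega)$. The model of [1] is the case $p(x,\omega)=q(x)$.

Tastes are *pure* if $p$ takes only the values 0 and 1. We then write $v(x,\omega)\in\{-1,1\}$ for the vote.

**The Curation Mechanism** An *eviction rule* decides after each vote, from the article's own sequence of votes, whether the article leaves. The main example is the *difference rule*. An article with $u$ upvotes and $d$ downvotes has *height* $1+u-d$, and it leaves when its height reaches 0. As shown in [1], this is what sorting by $u-d$ does while unseen articles remain.

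**The Length of the Day** The number of users $\zeta$ is independent of everything else, with $P(\zeta\ge t)=(1-\lambda)^t$ for some $\lambda\in[0,1)$. The case $\lambda=0$, in which $\zeta=\infty$, is the steady state of [1]. No slot is vacant after time $\zeta$.

An article *survives* if it is never evicted. Let $h(x)$ be the survival probability of a fresh article of type $x$, and let $\bar h=\int h\,df$. For the difference rule with $\lambda=0$ we have $h=(2-1/q)_+$. If $\lambda>0$, then $h>0$ everywhere.

**Performance Metrics** Let $X_i$ be the type of the article that survives in slot $i$. The *crowd* is $\mathcal U=(\zeta,\omega_1,\omega_2,\dots)$. Write $\nu$ for the distribution of $X_1$, and $\Pi$ for its conditional distribution given $\mathcal U$. The *influence of the crowd* is
$$\chi^2=E\int\Big(\frac{d\Pi}{d\nu}-1\Big)^2d\nu .$$
With finitely many types, this is $\sum_x\operatorname{Var}\Pi(x)/\nu(x)$. It would equal $m-1$ if the crowd determined which of $m$ possible genres wins.

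**Additional Assumptions** Unless stated otherwise, $\bar h>0$. We also take the supply of articles to be unlimited. By Lemma 1 below and Markov's inequality, a supply of $n$ articles runs out with probability at most $k/(n\bar h)$.

## 4. THE INFLUENCE OF THE CROWD

We begin with a single slot, for which the argument of [1] still applies. Let $N$ be the number of times at which slot 1 is vacant, including time 0.

LEMMA 1. *For any tastes and eviction rule, $EN=1/\bar h$ and $\nu(dx)=h(x)f(dx)/\bar h$. Given $\mathcal U$, the slots evolve independently and have the same law.*

PROOF. Each vacancy occurs at a stopping time. The later users are independent of the past, and $\zeta$ is memoryless. Successive articles in a slot are therefore independent trials, each of which survives with a type in $dx$ with probability $h(x)f(dx)$. This gives the first claim. Given $\mathcal U$, the only randomness left is in the types and the voting coins, and different slots use different ones. □

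A single article receives independent votes with upvote probability $q(x)$, so $h$ depends on the tastes only through $q$. Correlated tastes therefore change neither the curation quality of [1] nor the expected number of articles explored. What they change is the page itself. By the law of large numbers, a large page has composition close to the random distribution $\Pi$, which need not be close to $\nu$.

### 4.1 The One-Bit Bound

Let $K$ be the number of times at which slots 1 and 2 are both vacant, and define
$$\kappa=\frac{EK}{EN}=\bar h\,EK .$$
Since $1\le K\le N$, we have $\bar h\le\kappa\le1$.

THEOREM 1. *For any tastes and any eviction rule,*
$$\chi^2\le1-\kappa<1 .$$
*Consequently the mutual information $I(X_1;\mathcal U)$ is less than one bit. If tastes are pure, the difference rule is used, and $h>0$ $f$-almost everywhere, then $\chi^2=1-\kappa$.*

PROOF. Define the following conditional probabilities given $\mathcal U$.

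- $r_t$ is the probability that slot 1 is vacant at time $t$. It is 0 when $t>\zeta$.
- $A_{s,t}(x)$ is the probability that an article of type $x$ promoted at time $s$ is not evicted by users $s+1,\dots,t$.
- $S_t(x)$ is the probability that an article of type $x$ promoted at time $t$ survives.

By Lemma 1, $\sum_tEr_t=EN$ and $\sum_tEr_t^2=EK$. At any time $t\le\zeta$ the slot is either vacant or holds an article promoted earlier, so
$$\sum_{s<t}r_s\int A_{s,t}\,df=1-r_t. \tag{1}$$
Splitting according to when the survivor was promoted gives $\Pi(dx)=Z(x)f(dx)$, where $Z=\sum_t r_tS_t$.

For $s<t\le\zeta$ we have $S_s\le A_{s,t}$, and also $S_t^2\le S_t$. Hence
$$Z^2=\sum_tr_t^2S_t^2+2\sum_{s<t}r_sr_tS_sS_t\;\le\;\sum_t r_t\Big(r_t+2\sum_{s<t}r_sA_{s,t}\Big)S_t. \tag{2}$$
The coefficient of $S_t$ on the right vanishes unless $\zeta\ge t$. On that event it depends only on $\omega_1,\dots,\omega_t$. Given this event and these tastes, $S_t(x)$ has mean $h(x)$. Therefore
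$$EZ(x)^2\le h(x)\sum_tE\Big[r_t\Big(r_t+2\sum_{s<t}r_sA_{s,t}(x)\Big)\Big].$$

Almost surely $\Pi$ gives no mass to $\{h=0\}$, and elsewhere $d\Pi/d\nu=\bar hZ/h$. We divide by $h$, integrate, and use (1):
$$1+\chi^2=\bar h\int_{h>0}\frac{EZ^2}{h}\,df\;\le\;\bar h\sum_tE\big[r_t^2+2r_t(1-r_t)\big]=\bar h\,(2EN-EK)=2-\kappa. \tag{3}$$
Jensen's inequality now gives
$$I(X_1;\mathcal U)=E\int\log_2\frac{d\Pi}{d\nu}\,d\Pi\le\log_2(1+\chi^2)<1 .$$

Finally, suppose that tastes are pure and the difference rule is used. Then $A_{s,t}$ and $S_t$ take only the values 0 and 1. An article still present at time $t$ is at least as high as a newcomer of the same type, and from then on the two receive the same votes. So it survives whenever the newcomer does. This gives $S_sS_t=A_{s,t}S_t$, and (2) is an equality. If $h>0$ almost everywhere, then (3) is an equality too. □

### 4.2 Diversity of the Page

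Divide the types into topics $B_1,\dots,B_m$ in any measurable way, with $\nu_j=\nu(B_j)>0$. By Lemma 1, $P(X_1,X_2\in B_j)=E\,\Pi(B_j)^2$. The Cauchy–Schwarz inequality on each $B_j$ then gives
$$\sum_j\frac{P(X_1,X_2\in B_j)}{\nu_j}\le1+\chi^2, \tag{4}$$
with equality if each topic is a single type. For two topics $B$ and $B^c$, this reads
$$P(X_1\in B,\ X_2\notin B)\ge\nu(B)\,\nu(B^c)\,(1-\chi^2). \tag{5}$$

COROLLARY 1. *For any tastes and eviction rule, two slots end on the same topic with probability at most the sum of the two largest $\nu_j$. If $\hat\nu_j$ is the fraction of the final page in topic $j$, then*
$$E\sum_j\frac{(\hat\nu_j-\nu_j)^2}{\nu_j}\le\frac{m-1}{k}+\frac{k-1}{k}.$$

PROOF. The terms of (4) lie in $[0,1]$ and sum to at most 2. The probability of agreement is their sum weighted by the $\nu_j$, which gives the first claim. For the second, substitute $E\hat\nu_j^2=\nu_j/k+(1-1/k)P(X_1,X_2\in B_j)$ and use (4). □

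For example, take 100 topics with equal $\nu_j$. Independent slots agree 1% of the time. No correlation of tastes, however strong, can raise this above 2%.

### 4.3 Discussion

The term $(m-1)/k$ is ordinary sampling error. Shared voters add less than 1 to it in total, whatever the number of topics.

The reason is visible in (1). For a genre to be unusually successful, a slot must receive an article of that genre at a moment when another slot already holds one. But the other slot holds only one genre at a time, so the genres compete for a single unit of probability. The factor 2 in (3) counts the two orders in which a pair of survivors can arrive.

## 5. CONTESTED CONTENT

We now determine when the ceiling is approached. Throughout this section, tastes are pure and the difference rule is used.

**Definition 1.** Pure tastes $v_0$ are *contested* if every type has quality $1/2$. Write $x\sim y$ if $v_0(x,\omega)=v_0(y,\omega)$ for almost every $\omega$. The tastes are *nondegenerate* if two independent types drawn from $f$ are inequivalent with positive probability.

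For example, each user might like each of $m\ge2$ genres independently with probability $1/2$. Alternatively, types and users might be uniform points on a circle, with each user liking the nearer half of the types.

THEOREM 2. *Let $v_0$ be contested and nondegenerate. Keep fixed the distributions of $x$ and $\omega$, and let $v_1,v_2,\dots$ be pure tastes with $P\big(v_n(x,\omega)\ne v_0(x,\omega)\big)\to0$ for independent $x$ and $\omega$. Run the difference rule with tastes $v_n$ and parameter $\lambda_n\to0$. Assume that for each $n$, either $\lambda_n>0$ or almost every type has quality above $1/2$. Then $\kappa\to0$ and $\chi^2\to1$.*

Let $\sigma$ be the first positive time at which slots 1 and 2 are both vacant, with $\sigma=\infty$ if there is none. Let $N_\sigma$ count the vacancies of slot 1 at times $t<\sigma$. The pair of slots starts afresh at each joint vacancy, so $EN=EK\cdot EN_\sigma$. That is,
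$$\kappa=1/EN_\sigma. \tag{6}$$
The variable $N_\sigma$ is defined even when $\bar h=0$, and the main step is to show that its mean is infinite in the limit.

We use one outside result, a special case of Theorem 1 of Denisov and Wachtel [4]. Consider a planar random walk with bounded steps of mean zero and identity covariance, started at a fixed point inside a wedge of angle $\xi<\pi$. It stays in the wedge for $t$ steps with probability $O(t^{-\pi/(2\xi)})$.

LEMMA 2. *For contested, nondegenerate tastes and $\lambda=0$, we have $EN_\sigma=\infty$.*

PROOF. Suppose that $\mu=EN_\sigma$ is finite, and run the same tastes with $\lambda>0$. This only stops the process early, so (6) and Theorem 1 give
$$1-\chi^2=\kappa\ge1/\mu. \tag{7}$$
We will contradict this by showing that the two slots nearly always agree when $\lambda$ is small.

Every height is a simple random walk. Hence $h$ is a constant $h_\lambda\ge c\sqrt\lambda$ for some $c>0$, and $\nu=f$.

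Take an article of type $x$ at height $a$ and a fresh article of type $y\not\sim x$. Their votes have correlation $\rho<1$. If $\rho>-1$, the linear map that makes the covariance the identity sends the positive quadrant to a wedge of angle $\arccos(-\rho)<\pi$. So both articles last $t$ steps with probability $o(t^{-1/2})$. If $\rho=-1$, the sum of the heights is constant and this probability decays exponentially. Averaging over the geometric law of $\zeta$, both articles survive with probability $o(\sqrt\lambda)$.

Define
$$\phi_\lambda(x,a)=\frac1{h_\lambda}\int_{y\not\sim x}P(\text{both articles survive})\,f(dy).$$
The integrand is at most $h_\lambda$. So $\phi_\lambda\le1$, and by bounded convergence $\phi_\lambda(x,a)\to0$ as $\lambda\to0$.

Let $Y_t$ be the type and height of the article in slot 2 at time $t$, after any refilling. Consider the time at which the later of the two survivors is promoted. Symmetry between the slots, followed by renewal at joint vacancies, gives
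$$P(X_1\not\sim X_2)\le2h_\lambda\,E\sum_{t:\ \text{slot 1 vacant}}\phi_\lambda(Y_t)=2\kappa\;E\sum_{t<\sigma:\ \text{slot 1 vacant}}\phi_\lambda(Y_t).$$
The last sum can only grow if we take it along the process that is never stopped. There it has $N_\sigma$ terms, each at most 1 and tending to 0. Since $\mu<\infty$ and $\kappa\le1$, dominated convergence gives $P(X_1\not\sim X_2)\to0$.

By nondegeneracy, the map $x\mapsto v_0(x,\cdot)\in L^2$ is not almost surely constant. So there is a measurable union $B$ of equivalence classes with $0<f(B)<1$. By (5) and (7),
$$P(X_1\not\sim X_2)\ge f(B)f(B^c)/\mu$$
for every $\lambda>0$. This is a contradiction. □

PROOF OF THEOREM 2. Fix $T$. Couple the process for $(v_n,\lambda_n)$ with the process for $(v_0,0)$ by using the same users and the same sequence of types in each slot. Up to time $T$, the two slots involve at most $2(T+1)$ types and $T$ users. The two processes therefore agree up to time $T$ with probability tending to 1.

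It follows that $\liminf_n EN_\sigma$ is at least the expected number of vacancies of slot 1 before $\min(\sigma,T)$ in the limiting process. By Lemma 2, this tends to infinity with $T$. So $\kappa\to0$ by (6). Our assumptions make $h$ positive almost everywhere, so $\chi^2=1-\kappa\to1$. □

**Two Genres and Three**

Theorem 2 says that on contested content the crowd always has the same total influence. What this does to the page depends on how many genres share it.

COROLLARY 2. *Under the assumptions of Theorem 2, suppose that there are $m$ types, each with positive probability.*

1. *If the types have equal submission rates and equal qualities, then $P(X_1=X_2)\to2/m$.*
2. *If $m=2$, then $P(X_1\ne X_2)=2\nu_1\nu_2\kappa\to0$. The expected fraction of the page held by its minority genre tends to 0, uniformly in $k$.*
3. *If $m=2$ and the types have equal submission rates and equal qualities, then $I(X_1;\mathcal U)$ tends to one bit.*

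PROOF. Here (4) and (5) are equalities, which gives the first claim and the formula in the second. The minority fraction is at most $2\hat\nu_1\hat\nu_2$, whose mean is $(1-1/k)P(X_1\neq X_2)$. For the third claim, $X_1$ has one bit of entropy. Its conditional entropy given $\mathcal U$ tends to 0, because $E[\Pi(1)\Pi(2)]\to0$. □

So the one-bit bound cannot be improved. With two contested genres, the crowd's bit selects the genre that takes the page. With three symmetric genres, two slots differ with probability at least $1/3$, however the users' tastes are correlated.

**The Speed of the Takeover**

The two-genre limit is approached slowly, and we can say exactly how slowly. See Appendix A for the proof.

THEOREM 3. *Consider the difference rule with $\lambda=0$, pure tastes, and two types with fixed submission rates $f_1,f_2>0$. Write $v_{(i)}$ for a random user's vote on type $i$. Suppose that $Ev_{(i)}=c_i\delta$ and $E[v_{(1)}v_{(2)}]=\rho$, where $c_1,c_2>0$ and $\rho\in(-1,1)$ are fixed. Put $\xi=\arccos(-\rho)$. Then, as $\delta\downarrow0$,*
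$$P(X_1\ne X_2)\sim\nu_1\nu_2\,\frac{\xi}{\sin\xi}\left(\frac{f_1}{f_2}+\frac{f_2}{f_1}+2\rho\right)\frac1{\log(1/\delta)} .$$

For example, if $f_1=f_2$, $c_1=c_2$ and $\rho=0$, the right side is $\pi/(4\log(1/\delta))$. Under the independent voting of [1], the same qualities give $P(X_1\ne X_2)=1/2$ for every $\delta$.

## 6. CONCLUSIONS AND FUTURE WORK

Correlated tastes leave the average front page unchanged, but they keep the realized page random at every size. We showed that the front page design caps this randomness at one bit per slot, and that contested content under the difference rule reaches the corresponding χ² ceiling.

Several questions remain. For three or more contested genres, we have identified a weighted sum of the variances of the genre shares, but not their joint limiting law or the rate of convergence. Our proof uses the memorylessness of the closing time, and we do not know the best bound at a fixed closing time. Finally, the "New" page discussed in [1] lets a few users screen all submissions at once. It would be useful to know how much additional influence each of those users acquires.

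## APPENDIX

## A. MISSING PROOFS

We prove Theorem 3. By Theorem 1 and the equality case of (5), $P(X_1\ne X_2)=2\nu_1\nu_2\kappa$, so it suffices to estimate $\kappa$.

Let $q_i=(1+c_i\delta)/2$, $\theta_i=(1-q_i)/q_i$ and $h_i=1-\theta_i$. Then $h_i$ is the survival probability of type $i$, and it has order $\delta$. The constants $c,C>0$, and those implicit in $O(\cdot)$, depend only on $f_1,c_1,c_2,\rho$. We take $\delta$ to be small.

**A chain on the quadrant.** We encode the two slots before time $\sigma$ by a chain on $\mathbb Z_{\ge0}^2$.

- An *interior* state $(a,b)$, with $a,b\ge1$, means that the slots hold an article of type 1 at height $a$ and an article of type 2 at height $b$. The next step is $(v_{(1)},v_{(2)})$.
- An *axis* state $(a,0)$, with $a\ge1$, means that one slot holds type 1 at height $a$ and the other is vacant. The states $(0,b)$ are symmetric.
- The origin is absorbing. It means that there are no further vacancies before $\sigma$.

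From $(a,0)$, a newcomer of type 2 leads to $(a,1)$. A newcomer of type 1 receives the same votes as the older article. With probability $\theta_1$ it is eventually evicted, at which moment the older article has height $a-1$. Otherwise both survive. So the chain moves to $(a,1)$ with probability $f_2$, to $(a-1,0)$ with probability $f_1\theta_1$, and to the origin with probability $f_1h_1$.

The chain starts at $(1,1)$ with probability $2f_1f_2$, and otherwise at the origin. Let $V$ be its number of visits to axis states. The two slots together have $2+V$ vacancies before $\sigma$, so (6) and symmetry give
$$1/\kappa=1+EV/2. \tag{8}$$

**A martingale.** Use the coordinates
$$y=\frac{1-\theta_1^a}{f_1h_1},\qquad z=\frac{1-\theta_2^b}{f_2h_2},\qquad D=y+z .$$
Away from the origin, $D\ge1$.

In the interior, $\Delta y$ is $\theta_1^a/f_1$ after an upvote and $-\theta_1^{a-1}/f_1$ after a downvote. It has mean zero. Since $1-\theta_1^a=f_1h_1y$, and likewise for $z$,
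$$\Delta y=v_{(1)}/f_1+O(\delta D),\qquad \Delta z=v_{(2)}/f_2+O(\delta D). \tag{9}$$
From the axis point $(y,0)$, the three moves lead respectively to
$$(y,\,1/f_2),\qquad\big((y-1/f_1)/\theta_1,\ 0\big),\qquad(0,0). \tag{10}$$
The mean of $D$ after this step is $f_2(y+1/f_2)+f_1(y-1/f_1)=y$. Thus $D$ is a martingale. It increases by at most $C$ in each step, and $ED_0=2f_1f_2(1/f_1+1/f_2)=2$.

Put $\ell=\log(1/\delta)$ and $L=1/(\delta\sqrt\ell)$. Let $T$ be the first step at which $D=0$ or $D\ge L$. Before $T$, the interior variance of $\Delta D$ is $s^2+o(1)$, where
$$s^2=\frac1{f_1^2}+\frac1{f_2^2}+\frac{2\rho}{f_1f_2}>0 .$$
So from every state before $T$, with probability at least $c$, the value of $D$ increases by an amount in $[c,C]$. Together with the martingale property, this gives
$$E[\Delta(D^2)]\ge c,\qquad E[\Delta\sqrt D]\le-cD^{-3/2}.$$
Here and below, expected increments are conditional on the current state. Up to step $T$ we have $D^2\le(L+C)D$. Optional stopping therefore yields
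$$ET=O(L),\qquad E\sum_{t<T}D_t^{-3/2}=O(1),\qquad ED_T=2. \tag{11}$$

**A function that counts vacancies.** For $w\in[0,1]$, let
$$R(w)=\frac{(1-w)^2}{f_1^2}+\frac{w^2}{f_2^2}-\frac{2\rho w(1-w)}{f_1f_2}>0 .$$
The substitution $t=f_1w/(f_2(1-w))$ gives
$$J:=\int_0^1\frac{dw}{R(w)}=f_1f_2\int_0^\infty\frac{dt}{1+2t\cos\xi+t^2}=f_1f_2\,\frac{\xi}{\sin\xi}.$$
Define $g$ by $g(0)=0$, $g'(0)=1$ and $g''=-2/(JR)$, so that $g'(1)=-1$. Put $\gamma=2/(Js^2)$ and
$$G(y,z)=D\,g(y/D),\qquad\Psi=G+\gamma D\log D,$$
both taken to be 0 at the origin. We compute the drift of $\Psi$ before $T$. The estimates below are trivial for bounded $D$, so we may assume that $D$ is large.

*Interior states.* With $w=y/D$, the second derivative of $\Psi$ in the direction $(\alpha,\beta)$ is
$$\frac1D\Big[g''(w)\big((1-w)\alpha-w\beta\big)^2+\gamma(\alpha+\beta)^2\Big].$$
For $(\alpha,\beta)=(v_{(1)}/f_1,\,v_{(2)}/f_2)$, the bracket has mean $g''R+\gamma s^2=0$. The third derivatives of $\Psi$ are $O(D^{-2})$, and $(\Delta y,\Delta z)$ is bounded with mean zero. Taylor's formula and (9) give
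$$E[\Delta\Psi]=O(\delta)+O(D^{-2}). \tag{12}$$

*Axis states.* We have $G(y,0)=g(1)y$ and $\partial_zG(y,0)=g(1)-g'(1)$. By (10),
$$E[\Delta G]=f_2\,g(1)y+g(1)-g'(1)+f_1g(1)\Big(y-\frac1{f_1}\Big)-g(1)y+O(1/y)=1+O(1/D).$$
On the other axis, the same calculation gives $g'(0)+O(1/D)=1+O(1/D)$.

For $\eta(D)=D\log D$, the moves (10) give
$$E[\Delta\eta]=f_2\,\eta\Big(y+\frac1{f_2}\Big)+f_1\,\eta\Big(y-\frac1{f_1}\Big)-\eta(y)+f_1\Big(y-\frac1{f_1}\Big)\log\frac1{\theta_1}.$$
The first three terms sum to $O(1/D)$ and the last is $O(\delta D)$. The other axis is symmetric. So on both axes,
$$E[\Delta\Psi]=1+O(1/D)+O(\delta D). \tag{13}$$

**Conclusion.** Let $V_T$ count the axis visits before $T$. By Hölder's inequality and (11), the expected sum of $1/D$ over these visits is $O((EV_T)^{1/3})$. Summing (12) and (13) up to $T$, and using (11) and $\delta L=\ell^{-1/2}$, we obtain
$$E\Psi_T=\big(1+O(\ell^{-1/2})\big)EV_T+O\big((EV_T)^{1/3}\big)+O(1).$$
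On the other hand, $D_T\in\{0\}\cup[L,L+C]$, $ED_T=2$ and $|G|\le CD$. So $E\Psi_T=2\gamma\log L+O(1)$. It follows that $EV_T\sim2\gamma\ell$.

The chain is away from the origin at step $T$ with probability at most $2/L$. In that case, by Lemma 1, the two slots have at most $2/\bar h=O(1/\delta)$ further vacancies in expectation. Hence $EV-EV_T=O(\sqrt\ell)$. By (8),
$$\kappa\sim\frac1{\gamma\ell}=\frac{Js^2}{2\ell}=\frac{\xi}{2\sin\xi}\left(\frac{f_1}{f_2}+\frac{f_2}{f_1}+2\rho\right)\frac1\ell .$$
Multiplying by $2\nu_1\nu_2$ proves Theorem 3. □
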